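# Beyond the Central Limit Theorem at Bounded Degree: Simulation of a Gaussian Random Variable by Polynomial Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu showed that general mappings of $n$ i.i.d. samples from a non-degenerate discontinuous distribution can simulate a Gaussian random variable with exponentially small Kolmogorov–Smirnov error. We determine how much nonlinearity this requires. For every known non-degenerate seed distribution, we prove that a polynomial in one-bit quantizations of the samples, of degree independent of $n$, has error $e^{-\Omega(n)}$ and reproduces $\Omega(n)$ Gaussian moments exactly. For a fair coin, however, no fixed degree attains the optimal exponent of general mappings. Universal simulation behaves differently. If the bias of a coin is only known to lie in an interval, the best error at degree $d\le n$ is $e^{-\Theta(d)}$, so exponentially small error requires degree linear in $n$. If only the mean and variance of a bounded seed are known, polynomials of fixed degree converge at most polynomially fast.

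## 1 Introduction

The Central Limit Theorem (CLT) can be read as a method of simulation: a linear function of $n$ i.i.d. samples is approximately Gaussian. Under a third moment assumption, its error in the Kolmogorov–Smirnov (KS) distance is $O(n^{-1/2})$. Yu [1] asked what is gained by allowing arbitrary mappings. If the largest atom of the seed distribution has mass $p_{\max}>0$, he showed that the optimal error is $\frac12p_{\max}^n$. On a finite alphabet, he attained the same exponent without knowing the seed distribution.

His mappings rank whole sequences and then apply a quantile function, so all the samples interact. This leaves a wide range between the CLT and his results. Is exponential accuracy possible when only boundedly many samples interact at a time? If so, is it still possible when the seed distribution is unknown?

Several methods improve on the CLT by a power of $n$. Klartag and Sodin [2] obtained error $O(1/n)$ from weighted sums, assuming a finite fourth moment. Bobkov, Chistyakov and Götze [3, 4] studied random weighted sums of dependent variables, a setting that includes random polynomials of coin tosses. Their bounds are polynomial in the number of summands. Cornish–Fisher corrections [5] remove finitely many terms of an Edgeworth expansion, at a degree that grows with the number of terms. For tosses of a fixed coin and a fixed degree, we know of no published rate faster than a power of $n$.

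We show that a fixed degree gives an exponential rate whenever the seed distribution is known and non-degenerate. We then prove lower bounds showing that universal simulation cannot be improved in this way. Thus knowledge of the seed distribution, which does not affect the exponent in [1], becomes decisive at bounded degree.

Our construction starts from a variant of Derrida's $p$-spin Hamiltonian [6]. Random coefficients give a small characteristic function at high frequencies, as in [2, 3], but they leave errors in the moments. The main step removes linearly many of these errors at once without increasing the degree. It uses tensor contraction estimates of the kind behind the fourth moment theorem of Nualart and Peccati [7], followed by a fixed point argument. Topological arguments have previously been used for exact moment matching in the construction of spherical designs [8].

### 1.1 Problem Formulation

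Let $X^n\sim P_X^n$, and put
$$p_{\max}=\max_xP_X(\{x\}),\qquad \kappa=1-p_{\max}.$$
The seed distribution is *non-degenerate* if $\kappa>0$ and *discontinuous* if $p_{\max}>0$. The target is always the standard Gaussian law $\mathcal N$. We write $Z\sim\mathcal N$ and $\bar\Phi(t)=\mathbb P(Z>t)$. A simulator is a measurable map $f:\mathbb R^n\to\mathbb R$. Its error is
$$|P_Y-\mathcal N|_{\rm KS}=\sup_t|\mathbb P(Y\le t)-\mathbb P(Z\le t)|,\qquad Y=f(X^n).$$

**Definition 1.1.** A simulator has *order at most $d$* if it is a finite sum of measurable functions, each depending on at most $d$ coordinates. The infimum of the errors of such simulators is denoted by $E^{(d)}(P_X^n)$.

A polynomial of degree $d$ has order at most $d$. On an alphabet of $m$ real numbers, a simulator of order $d$ agrees with a polynomial of degree at most $(m-1)d$. In particular, order and degree coincide for coins.

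In *non-universal* simulation, $f$ may depend on $P_X$. In *universal* simulation, one $f$ must serve a class of seed distributions, and we take its worst error over that class. Table 1 lists the results.

| Seed distribution | Simulators | Optimal error |
|---|---|---|
| Known, non-degenerate, discontinuous | Order $d\ge C/\kappa$ | $e^{-\Theta(n)}$ (Cor. 2.1) |
| Fair coin | Fixed degree $d$ | At least $\frac15\,2^{-(1-2^{-50d^2})n}$ for large $n$ (Thm. 2.2) |
| Coin with unknown bias in $[\alpha,\beta]\subset(0,1)$, $\alpha<\beta$ | Degree $d\le n$ | $e^{-\Theta(d)}$ (Thm. 3.1) |
| Unknown on $[-2,2]$, with mean 0 and variance 1 | Polynomials of degree $d$ | At least $c_dn^{-4d}$ (Thm. 3.2) |

*Table 1: Errors for the Gaussian target.*

## 2 Non-universal Simulation from a Stationary Memoryless Process

### 2.1 Arbitrary seed distributions

The following theorem is our main result.

**Theorem 2.1.** There are absolute constants $C,c>0$ with the following property. Assume $P_X$ is non-degenerate and $n\ge C/\kappa$. Then there are a Borel set $\mathcal A$ and a polynomial $Y$ of degree at most $C/\kappa$ in the bits $1\{X_i\in\mathcal A\}$, $1\le i\le n$, such that
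$$|P_Y-\mathcal N|_{\rm KS}\le Ce^{-c\kappa n}$$
and $\mathbb EY^k=\mathbb EZ^k$ for all integers $1\le k\le c\kappa n$.

If $p_{\max}>0$, every output distribution has an atom of mass at least $p_{\max}^n$. This gives Yu's lower bound $\frac12p_{\max}^n$. Also, $\log(1/p_{\max})\le2\kappa$ when $p_{\max}\ge1/2$. We obtain the following consequence.

**Corollary 2.1.** Assume $P_X$ is non-degenerate and discontinuous, and $d\ge C/\kappa$. Then $E^{(d)}(P_X^n)=e^{-\Theta(n)}$. If $p_{\max}\ge1/2$, as holds for every coin, then for $n\ge C/\kappa$,
$$\tfrac12p_{\max}^n\le E^{(d)}(P_X^n)\le Cp_{\max}^{cn/2}.$$

The simulator will be a linear function of two independent copies of a random unit vector, each coordinate of which depends on few samples. We first describe the property of this vector that is needed.

Let $V$ be a random unit vector in a finite-dimensional Euclidean space $\mathcal H$, and let $V'$ be an independent copy. Define
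$$\mu_k=\mathbb E\langle V,V'\rangle^k=\|\mathbb EV^{\otimes k}\|^2,\qquad T_k=\mu_k^{-1/2}\,\mathbb EV^{\otimes k},$$
where $\|\cdot\|$ is the Euclidean norm of a tensor. Let $\|T_k\|_a$ be the operator norm of $T_k$ as a map from $\mathcal H^{\otimes a}$ to $\mathcal H^{\otimes(k-a)}$. Throughout, we fix
$$\lambda=256,\qquad q=24\lambda+8.$$

**Definition 2.1.** The vector $V$ is *$K$-diffuse* if $\mu_k>0$ and
$$\|T_k\|_a\le\binom ka^{-\lambda}\qquad\text{for all }0\le a\le k\le K.$$

To build such a vector, take mutually independent variables $W_1,\dots,W_N$ and $\sigma_1,\dots,\sigma_N$ as follows:

- The $W_i\in\{-1,0,1\}$ are identically distributed and symmetric, with $\mathbb P(W_i\ne0)\ge15/16$.
- The $\sigma_i$ are finitely supported unit vectors in $\mathbb R^2$ with mean zero.

Set
$$\mathbf w=N^{-1/2}(W_i)_{i\le N},\qquad \mathbf s=N^{-1/2}(\sigma_i)_{i\le N},\qquad \mathbf r=N^{-q/2}\big(1-|W_{i_1}\cdots W_{i_q}|\big)_{i_1,\dots,i_q\le N},$$
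and
$$V=\mathbf w^{\otimes q}\oplus\big(\mathbf r\otimes\mathbf s^{\otimes2q}\big).\tag{1}$$
Since $\|\mathbf s\|=1$ and $\|\mathbf w^{\otimes q}\|^2+\|\mathbf r\|^2=1$, this is a unit vector. The second summand restores the length lost when some $W_i$ vanish. It lets us treat seeds from which an exactly fair bit cannot be extracted.

**Proposition 2.1.** Assume $1\le K\le N/(16q)$. Then the vector (1) is $K$-diffuse. Moreover, $\mu_K\le8^{-K}$, and $\binom ka\mu_a\mu_{k-a}\le\mu_k$ for $0\le a\le k\le K$.

The proof is given in Appendix A. Next, define the Hermite polynomials by $e^{tx-t^2/2}=\sum_kH_k(x)t^k/k!$. For $g\in\mathcal H$, put
$$h_k(g)=\frac{\mathbb EH_k(\langle g,V\rangle)}{\sqrt{k!\mu_k}}.$$
We write $\mathbb E_g$ for averaging over a standard Gaussian vector $g$. For unit vectors $v,v'$, we have $\mathbb E_gH_k(\langle g,v\rangle)H_k(\langle g,v'\rangle)=k!\langle v,v'\rangle^k$. Hence
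$$\mathbb E_gh_k(g)^2=1.\tag{2}$$
The next proposition, proved in Appendix B, says that these normalized moments can be prescribed simultaneously.

**Proposition 2.2.** Assume $V$ is a $K$-diffuse random unit vector. Then for every $y\in[-1,1]^K$ there is $g\in\mathcal H$ with $h_k(g)=y_k$ for $1\le k\le K$.

*Proof of Theorem 2.1.*

**Preparing the samples.** There is a Borel set $\mathcal A$ such that both $\mathcal A$ and its complement have probability at least $\kappa/3$. If $p_{\max}\ge1/3$, take a largest atom. Otherwise, take the smallest half-line $(-\infty,t]$ of probability at least $1/3$.

Group the bits $1\{X_i\in\mathcal A\}$ into blocks of length $b=\lceil9/\kappa\rceil$, and read each block as an integer. Each value has probability at most $(1-\kappa/3)^b\le e^{-3}<1/16$. As in von Neumann's procedure [9], the sign of the difference of two blocks is symmetric, and it serves as $W_i$.

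The values of a third block can be split into three classes, each of probability at most $1/2$: fill each of the first two until its probability reaches $1/4$. The three probabilities are the side lengths of a possibly degenerate triangle. Assign to each class the unit vector along its oriented side. This gives $\sigma_i$ with mean zero.

With $N=\lfloor n/(6b)\rfloor$, we obtain two independent copies $V,V'$ of (1). Each coordinate depends on at most $4bq$ bits, so it is a polynomial of at most that degree. Put $K=2\lfloor N/(32q)\rfloor$. For suitable absolute constants, $n\ge C/\kappa$ implies $K\ge\max\{2,c\kappa n\}$. Our simulator is
$$Y=\frac{8\langle g,V\rangle+\langle g',V'\rangle}{\sqrt{65}},$$
where the deterministic vectors $g'$ and $g$ are chosen in that order.

**Choosing $g'$.** Let $\psi_{g'}(s)=\mathbb Ee^{is\langle g',V\rangle}$. By Markov's inequality and Proposition 2.1,
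$$\mathbb E_{g'}|\psi_{g'}(s)|^2=\mathbb Ee^{-s^2(1-\langle V,V'\rangle)}\le e^{-s^2/2}+2^K\mu_K\le e^{-s^2/2}+4^{-K}.$$
Put $t_0=\sqrt K/e$. With probability at least $1/2$, a standard Gaussian $g'$ therefore satisfies
$$\int_{t_0}^{e^K}\big|\psi_{g'}(t/\sqrt{65})\big|\frac{dt}t\le2(K+1)\big(e^{-K/(260e^2)}+2^{-K}\big).\tag{3}$$
By (2), the probability that $|h_k(g')|>4k$ for some $1\le k\le K$ is at most $\sum_k(4k)^{-2}<1/2$. Fix $g'$ satisfying (3) and $|h_k(g')|\le4k$ for all these $k$.

**Choosing $g$.** Let $s_k=\sqrt{\mu_k/k!}$. Proposition 2.1 gives $s_as_{k-a}\le s_k$. Define $y_0=1$ and
$$y_k=-\sum_{a=1}^k8^{-a}h_a(g')\,y_{k-a}\,\frac{s_as_{k-a}}{s_k},\qquad1\le k\le K.$$
Since $\sum_{a\ge1}4a8^{-a}<1$, induction gives $|y_k|\le1$. Use Proposition 2.2 to choose $g$ with $h_k(g)=y_k$ for $1\le k\le K$.

The coefficient of $t^k$ in $\mathbb Ee^{t\langle g,V\rangle-t^2/2}$ is $s_kh_k(g)$. Thus the recursion says that
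$$\mathbb Ee^{t\langle g,V\rangle-t^2/2}\cdot\mathbb Ee^{t\langle g',V'\rangle/8-t^2/128}=1+O(t^{K+1})\qquad(t\to0).$$
It follows that the first $K$ moments of $Y$ are those of $Z$.

**Bounding the error.** Let $\varphi$ be the characteristic function of $Y$. Esseen's smoothing inequality [10, Sec. XVI.3] gives
$$|P_Y-\mathcal N|_{\rm KS}\le\frac2\pi\int_0^{e^K}|\varphi(t)-e^{-t^2/2}|\frac{dt}t+4e^{-K}.$$
Since $K$ is even, Taylor's theorem and the equality of moments yield
$$|\varphi(t)-e^{-t^2/2}|\le\frac{2t^K\,\mathbb EZ^K}{K!}\le2\Big(\frac{et^2}K\Big)^{K/2}.$$
So the integral over $[0,t_0]$ is at most $e^{-K/2}$. For $t\ge t_0$, independence gives $|\varphi(t)|\le|\psi_{g'}(t/\sqrt{65})|$, and we apply (3). The Gaussian term contributes at most $(K+1)e^{-K/(2e^2)}$ on this range. The total is exponentially small in $K$, with absolute constants. ∎

**Remark 2.1.** For fair signs, we may take $W_i$ to be the samples themselves. Then $\mathbf r=0$ and the degree is at most $q=6152$. We have not optimized this number.

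### 2.2 A converse for fair coins

General mappings of $n$ fair coins attain error $2^{-n-1}$. We next show that every fixed degree loses part of this exponent.

**Theorem 2.2.** Assume $P_X$ is uniform on $\{0,1\}$. Fix $d\ge1$ and put $s=2^{-50d^2}$. Then $E^{(d)}(P_X^n)\ge\frac15\,2^{-(1-s)n}$ for all sufficiently large $n$.

*Proof.* Let $f$ have degree at most $d$ and error $\varepsilon$. We may assume $\varepsilon\le2^{-n/2}$. Let $M$ be the maximum of $|f|$ on $\{0,1\}^n$. After replacing $f$ by $-f$ if necessary, $f(x^*)=M$ for some $x^*$. Since $\bar\Phi(M)\le\varepsilon$, the number $M$ tends to infinity with $n$.

Let $x_u$ be obtained by flipping each coordinate of $x^*$ independently with probability $u$. Then $\mathbb Ef(x_u)$ is a polynomial in $u$ of degree at most $d$, bounded by $M$ on $[0,1]$. By the Markov brothers' inequality, its derivative is bounded there by $2d^2M$. Hence $\mathbb E[M-f(x_s)]\le2d^2sM$. With $\eta=8d^2s$, the set
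$$A=\{x:f(x)\ge(1-\eta)M\}$$
therefore contains $x_s$ with probability at least $3/4$.

For large $n$, at least $sn/2$ coordinates are flipped with probability at least $3/4$. Each such outcome has probability at most $s^{sn/2}$. Consequently,
$$|A|\ge\tfrac12s^{-sn/2}=\tfrac12\,2^{25d^2sn}.$$
On the other hand, $(1-\eta)^2>1-3\eta$, so for large $M$,
$$2^{-n}|A|\le\varepsilon+\bar\Phi((1-\eta)M)\le\varepsilon+\bar\Phi(M)^{1-3\eta}\le2\varepsilon^{1-3\eta}.$$
Thus $\varepsilon^{1-24d^2s}\ge\frac14\,2^{-(1-25d^2s)n}$. The theorem follows because $(1-25d^2s)/(1-24d^2s)\le1-s$ and $4^{1/(1-24d^2s)}<5$. ∎

## 3 Universal Simulation from a Stationary Memoryless Process

The moments of a low-degree simulator are low-degree polynomials in the parameters of the seed. If they are nearly Gaussian on an open set of parameters, we can extrapolate to a seed with too little randomness to produce them. The following lemma supplies the passage from KS error to moments.

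**Lemma 3.1.** For each $\delta>0$ there is $B>1$ with the following property. Assume $P_X$ is finitely supported and all its atoms have mass at least $\delta$. If a simulator of order at most $d$, where $d\ge1$, has error $\varepsilon\le B^{-d}$, then
$$|\mathbb EY^j-\mathbb EZ^j|\le B^d\sqrt\varepsilon,\qquad1\le j\le4.$$

*Proof.* Hypercontractivity on finite product spaces [11, Thm. 10.21] gives $\|Y\|_{L^8}\le(7/\delta)^{d/2}\|Y\|_{L^2}$. Put $m=\mathbb EY^8+\mathbb EZ^8$. Integration by parts yields
$$|\mathbb EY^j-\mathbb EZ^j|\le\int_{\mathbb R}j|t|^{j-1}\min\{\varepsilon,mt^{-8}\}\,dt\le4\varepsilon(m/\varepsilon)^{j/8}.\tag{4}$$
Taking $j=2$ gives
$$\mathbb EY^2\le1+4\varepsilon^{3/4}\big((7/\delta)^d\,\mathbb EY^2+4\big).$$
For large $B$, this forces $\mathbb EY^2\le2$, and hence $m\le16(7/\delta)^{4d}+105$. The right side of (4) is at most $4\sqrt{m\varepsilon}$, which proves the lemma. ∎

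### 3.1 Coins with unknown bias

**Theorem 3.1.** Fix $0<\alpha<\beta<1$. There is $A>1$ such that for all $n\ge d\ge1$,
$$A^{-d}\le\inf_f\sup_{\theta\in[\alpha,\beta]}\big|\mathrm{Bern}(\theta)^n\circ f^{-1}-\mathcal N\big|_{\rm KS}\le\frac{d+1}2\max\{\beta,1-\alpha\}^d,$$
where the infimum is over simulators of order at most $d$.

*Proof.* For the upper bound, apply Yu's type-based mapping [1] to the first $d$ tosses. It sends the $m$ sequences in each type class to the Gaussian quantiles of levels $(i-\frac12)/m$, $1\le i\le m$. Its error is at most $\frac12\sum_{k=0}^d\theta^k(1-\theta)^{d-k}$.

For the lower bound, let $\varepsilon$ be the worst error of $f$. Take $B$ from Lemma 3.1 with $\delta=\min\{\alpha,1-\beta\}$. We may assume $\varepsilon\le B^{-d}$. The functions $\mathbb E_\theta Y$ and $\mathbb E_\theta Y^2-1$ are polynomials in $\theta$ of degree at most $2d$. On $[\alpha,\beta]$, both are bounded by $B^d\sqrt\varepsilon$.

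By the extremal property of Chebyshev polynomials, every polynomial $R$ of degree at most $2d$ satisfies $|R(0)|\le A_0^d\max_{[\alpha,\beta]}|R|$, where $A_0$ depends only on $\alpha,\beta$. At $\theta=0$, the output is the constant $f(0)$. Therefore
$$\tfrac12\le\max\{|f(0)|,|f(0)^2-1|\}\le(A_0B)^d\sqrt\varepsilon.\qquad∎$$

In particular, universal error $e^{-\Omega(n)}$ requires degree $\Omega(n)$. By Theorem 2.1, one fixed degree suffices throughout $[\alpha,\beta]$ when the coefficients may depend on the bias.

### 3.2 Seed distributions with known mean and variance

The CLT needs only the mean and variance of the seed. This information does not allow polynomials of fixed degree to converge exponentially fast.

**Theorem 3.2.** Let $\mathcal P$ be the class of finitely supported distributions on $[-2,2]$ with mean 0 and variance 1. For each $d\ge1$ there is $c_d>0$ such that every polynomial $f:\mathbb R^n\to\mathbb R$ of degree at most $d$ satisfies
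$$\sup_{P_X\in\mathcal P}\big|P_X^n\circ f^{-1}-\mathcal N\big|_{\rm KS}\ge c_dn^{-4d}.$$

*Proof.* Let $\varepsilon$ be the supremum, and write $m_r=\mathbb EX^r$. On bounded seeds with mean 0 and variance 1, each difference
$$R_j=\mathbb EY^j-\mathbb EZ^j,\qquad1\le j\le4,$$
is a polynomial in $m_3,\dots,m_{4d}$. Its monomials $m_{r_1}\cdots m_{r_i}$ satisfy $r_1+\dots+r_i\le4d$. Such polynomials form a finite-dimensional space that does not depend on $n$.

Fix a member of $\mathcal P$ with $4d+1$ atoms. Since the Vandermonde matrix is invertible, small changes of its weights within $\mathcal P$ make $(m_3,\dots,m_{4d})$ fill a ball, while all weights stay bounded below. We may assume $\varepsilon$ is small enough for Lemma 3.1 to apply on this ball. By equivalence of norms, all coefficients of $R_j$ are $O_d(\sqrt\varepsilon)$.

Now evaluate $R_j$ at the seed that takes each of the values $\pm10\sqrt n$ with probability $1/(200n)$ and is otherwise zero. It has mean 0, variance 1 and $|m_r|\le(10\sqrt n)^r$. Thus $|R_j|=O_d(n^{2d}\sqrt\varepsilon)$.

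For this seed, $Y$ equals $a=f(0)$ with probability at least $0.99$. The Cauchy–Schwarz inequality gives
$$\big(\mathbb E(Y-a)^2\big)^2\le0.01\,\mathbb E(Y-a)^4.$$
If all $|R_j|\le0.1$, then $\mathbb E(Y-a)^2\ge0.8(1+a^2)$ and $\mathbb E(Y-a)^4\le25(1+a^2)^2$, a contradiction. Hence $n^{2d}\sqrt\varepsilon$ is bounded below by a positive constant depending only on $d$. ∎

## 4 Concluding Remarks

For a known non-degenerate seed and a Gaussian target, exponential accuracy survives when the simulator is restricted to bounded order. Two other features of general mappings do not: the optimal exponent for fair coins, and the ability to dispense with knowledge of the seed.

Our proof shows that suitable coefficients exist but does not give an efficient way to compute them. We also do not determine the least degree that gives exponential accuracy for fair coins. It exceeds one, since an affine function of fair signs with unit variance has fourth cumulant at most $-2/n$, and Lemma 3.1 then gives a polynomial lower bound. It would be interesting to know whether degree two suffices.

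## Appendix A. Proof of Proposition 2.1

Primes denote independent copies. Put $\xi=\langle V,V'\rangle$. Since $q$ is even and $0\le\langle\mathbf r,\mathbf r'\rangle\le1$,
$$0\le\langle\mathbf w,\mathbf w'\rangle^q\le\xi\le\langle\mathbf w,\mathbf w'\rangle^q+\langle\mathbf s,\mathbf s'\rangle^{2q}.\tag{5}$$
For even $l\ge0$, let
$$\nu_l=\mathbb E\langle\mathbf w,\mathbf w'\rangle^l,\qquad\gamma_l=(l-1)!!\,N^{-l/2},$$
with $\gamma_0=1$. An average of $N$ independent centered variables in $[-1,1]$ has $l$-th moment at most $\gamma_l$. Indeed, convexity reduces this to fair signs, whose moments are dominated by Gaussian moments.

**Growth of moments.** Let $U_i=W_iW_i'$ and $S=\sum_iU_i$. Expanding and keeping one of the nonnegative terms gives
$$\mathbb ES^{l+2}=N\,\mathbb E[U_1S^{l+1}]\ge N(l+1)\,\mathbb EU_1^2\;\mathbb E(S-U_1)^l.$$
Each nonzero term in the expansion of $\mathbb ES^l$ is positive and involves at most $l/2$ indices. Averaging over the omitted index shows that $\mathbb E(S-U_1)^l\ge(1-\frac l{2N})\mathbb ES^l$. As $\mathbb EU_1^2\ge(15/16)^2$, we obtain
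$$\nu_{l+2}\ge\frac34\cdot\frac{l+1}N\,\nu_l\qquad(l\le N/16).$$
The sequence $\gamma$ satisfies the same inequality. Let $\omega$ denote either sequence. Iteration gives, for even $2\le A\le L\le N/16$,
$$\frac{\gamma_A\,\omega_{L-A}}{\omega_L}\le\prod_{i=1}^{A/2}\frac43\cdot\frac{2i-1}{L-A+2i-1}\le\Big(\frac{4A}{3L}\Big)^{A/2}.\tag{6}$$

For $1\le j\le m\le K$, we have $\gamma_{2qj}\le(2qj/N)^{qj/2}\gamma_{qj}\le8^{-qj/2}\gamma_{qj}$. By (6),
$$\binom mj\frac{\omega_{q(m-j)}\gamma_{2qj}}{\omega_{qm}}\le\Big(\frac{em}j\Big)^j\Big(\frac j{6m}\Big)^{qj/2}\le2^{-j}.$$
Summing yields
$$\sum_{j=0}^m\binom mj\omega_{q(m-j)}\gamma_{2qj}\le2\omega_{qm}.\tag{7}$$

**Moments of $\xi$.** By (5) and independence,
$$\mathbb E[\xi^m\mid\mathbf w,\mathbf s]\le J_m:=\sum_{j=0}^m\binom mj\,\mathbb E\big[\langle\mathbf w,\mathbf w'\rangle^{q(m-j)}\mid\mathbf w\big]\gamma_{2qj}.$$
Since the $W_i'$ are symmetric, $J_m$ depends only on $|W|=(|W_i|)_{i\le N}$. From (5) and (7),
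$$0<\nu_{qm}\le\mu_m\le\mathbb EJ_m\le2\nu_{qm}\le2\gamma_{qm}.\tag{8}$$
In particular, $\mu_K\le2(qK/N)^{qK/2}\le8^{-K}$.

**Operator norms.** The cases $a=0,k$ are immediate, and exchanging $a$ with $k-a$ transposes the operator. So assume $1\le a\le k/2$.

For a unit tensor $R\in\mathcal H^{\otimes a}$, put $\phi(V)=\langle R,V^{\otimes a}\rangle$. The image of $R$ under $\mathbb EV^{\otimes k}$ has squared norm
$$\mathbb E[\phi(V)\phi(V')\xi^{k-a}]\le\mathbb E[\phi(V)^2\xi^{k-a}]\le\mathbb E[\phi(V)^2J_{k-a}].\tag{9}$$
Let $\pi$ be the conditional law of $V$ given $|W|$. Consider the map $R\mapsto\phi$ from $\mathcal H^{\otimes a}$ to $L^2(\pi)$. Its product with its adjoint is the operator on $L^2(\pi)$ with nonnegative symmetric kernel $\langle v,v'\rangle^a$. The norm of that operator is at most its largest row sum.

Under this conditioning, the $W_i$ remain independent and centered. By (5) and (7), every row sum is therefore at most
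$$\sum_{j=0}^a\binom aj\gamma_{q(a-j)}\gamma_{2qj}\le2\gamma_{qa}.$$
Thus $\mathbb E[\phi(V)^2\mid|W|]\le2\gamma_{qa}$, and (9) is at most $4\gamma_{qa}\nu_{q(k-a)}$. By (8), the same quantity bounds $\mu_a\mu_{k-a}$. Using (6) and $a/k\le1/2$, we get
$$\max\Big\{\|T_k\|_a^2,\frac{\mu_a\mu_{k-a}}{\mu_k}\Big\}\le4\Big(\frac{4a}{3k}\Big)^{qa/2}\le4\Big(\frac ak\Big)^{qa/4}.$$
Finally, $x=(k/a)^a$ satisfies $x\ge2$ and $\binom ka\le(ek/a)^a\le x^3$. The last display is at most $x^{2-q/4}=x^{-6\lambda}\le\binom ka^{-2\lambda}$. This proves the remaining assertions. ∎

## Appendix B. Proof of Proposition 2.2

We expand around a Gaussian vector $g$ and move in the span of the gradients of $h_1,\dots,h_K$. The identity $H_k(x+z)=\sum_j\binom kjH_{k-j}(x)z^j$ gives
$$h_k(g+v)=h_k(g)+\sum_{j=1}^k\langle D_{k,j},v^{\otimes j}\rangle,\qquad D_{k,j}=\binom kj\frac{\mathbb E[H_{k-j}(\langle g,V\rangle)V^{\otimes j}]}{\sqrt{k!\mu_k}}.\tag{10}$$
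Put $u_l=D_{l,1}/l$. We write $D_{k,j}u_l$ for the contraction of the symmetric tensor $D_{k,j}$ with $u_l$ in one index.

### B.1 Fourth moment estimates

For unit vectors $v_1,\dots,v_4$, the generating function of the Hermite polynomials gives the diagram formula
$$\mathbb E_g\prod_{i=1}^4H_{n_i}(\langle g,v_i\rangle)=\Big(\prod_in_i!\Big)\sum_m\prod_{i<i'}\frac{\langle v_i,v_{i'}\rangle^{m_{ii'}}}{m_{ii'}!}.\tag{11}$$
The sum is over loopless multigraphs on four vertices with degrees $n_i$. If $n_1=n_2$ and $n_3=n_4$, the degree constraints force $m_{13}=m_{24}$ and $m_{14}=m_{23}$.

Let $V_1,\dots,V_4$ be independent copies of $V$. For a loopless multigraph with edge multiplicities $e_{ii'}$ and degrees $k_i\le K$, put
$$Q=\Big(\prod_i\mu_{k_i}^{-1/2}\Big)\,\mathbb E\prod_{i<i'}\langle V_i,V_{i'}\rangle^{e_{ii'}}.$$
This is a complete contraction of the four unit tensors $T_{k_i}$. First contract vertex $i$ with vertex $i'$, and contract the other two vertices with each other. The resulting tensors have norms at most $\|T_{k_i}\|_{e_{ii'}}$ and 1. Hence $|Q|\le\|T_{k_i}\|_{e_{ii'}}$. If a vertex of degree $k$ has edge multiplicities $\alpha,\beta,\gamma$, it follows that
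$$|Q|\le\left[\binom k\alpha\binom k\beta\right]^{-\lambda/2}\le\binom k{\alpha,\beta,\gamma}^{-\lambda/2}.\tag{12}$$
In each sum below, $Q$ refers to the multigraph of the corresponding term.

**Lemma B.1.** For $1\le j\le k\le l\le K$,
$$\operatorname{Cov}_g(h_k^2,h_l^2)\le2\cdot1\{k=l\}+l^{-2},\tag{13}$$
$$\mathbb E_g\big\|D_{k,j}u_l-1\{j=1,k=l\}\big\|^2\le\frac{k^j}{j!^2}\,l^{3-\lambda/2}.\tag{14}$$
The left side of (14) vanishes when $l=1$. For $j\ge2$, put $j_1=\lfloor j/2\rfloor$ and $j_2=j-j_1$, and regard $D_{k,j}$ as an operator from $\mathcal H^{\otimes j_1}$ to $\mathcal H^{\otimes j_2}$. Then
$$\mathbb E_g\|D_{k,j}\|_{\rm op}^4\le\frac1{j!^2}\binom k{j_1}^{14-\lambda}.\tag{15}$$

*Proof.* For (13), formula (11) gives
$$\mathbb E_gh_k^2h_l^2=\sum_{a+b\le k}\binom k{a,b,k-a-b}\binom l{a,b,l-a-b}Q.$$
Let $\Lambda$ be the second multinomial coefficient. By (12), the term is at most $\Lambda^{2-\lambda/2}$. There is one term with $\Lambda=1$ if $k<l$, and there are three if $k=l$. All other terms have $\Lambda\ge l\ge2$, and there are at most $l^4$ of them. Together with (2), this proves (13).

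For (14), expanding the squared norm adds $j-1$ edges between vertices 1 and 2, one edge between 1 and 3, and one between 2 and 4. Thus
$$\mathbb E_g\|D_{k,j}u_l\|^2=\frac{\binom kj}{j!\,l}\sum_{a+b\le k-j}\binom{k-j}{a,b,k-j-a-b}\binom{l-1}{a,b,l-1-a-b}Q.$$
Both multinomial coefficients are at most
$$\Lambda=\binom l{a+1,b,l-1-a-b},$$
and (12) at vertex 3 gives $|Q|\le\Lambda^{-\lambda/2}$.

We have $\Lambda\ge l$ unless $a=l-1$. That exception occurs only when $j=1$ and $k=l$, and its contribution is exactly 1. Since $\mathbb E_gD_{l,1}u_l=1$, the subtraction in (14) removes precisely this contribution. At most $l^2$ terms remain, and none remain if $l=1$. This proves (14).

For (15), use $\|D\|_{\rm op}^4\le\operatorname{tr}[(DD^{\mathsf T})^2]$. The trace adds a four-cycle with alternating multiplicities $j_1,j_2$, so
$$\mathbb E_g\|D_{k,j}\|_{\rm op}^4\le\frac1{j!^2}\sum_{a+b+c=k-j}\Big(\frac{k!}{j!\,a!\,b!\,c!}\Big)^2Q.$$
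Each vertex has multiplicities $\alpha=a+j_1$, $\beta=b+j_2$ and $c$. Put $B=\binom k{j_1}\ge k$ and $\Lambda=\binom k\alpha\binom k\beta$. Both $\alpha$ and $\beta$ lie in $[j_1,k-j_1]$, so $\Lambda\ge B^2$. Also,
$$\frac{k!}{j!\,a!\,b!\,c!}\le\binom k{\alpha,\beta,c}\binom\alpha{j_1}\binom\beta{j_2}\le\Lambda\cdot B\cdot kB\le\Lambda^3.$$
By (12), each summand is at most $\Lambda^{6-\lambda/2}\le B^{12-\lambda}$. There are at most $k^2\le B^2$ summands. ∎

### B.2 Choice of the starting point

Write $\ell(L)=\log_2(2L)$.

**Lemma B.2.** There is $g\in\mathcal H$ such that, for all indices at most $K$,
$$\sum_{l=1}^L\frac{h_l(g)^2}l\le12\,\ell(L),\tag{16}$$
$$\|D_{k,j}\|_{\rm op}\le(30\sqrt k)^{-j}\qquad(2\le j\le k),\tag{17}$$
$$\big\|D_{k,j}u_l-1\{j=1,k=l\}\big\|\le\frac{k^{j/2}}{j!}(2l)^{-30}\qquad(1\le j\le k\le l).\tag{18}$$

*Proof.* Take $g$ standard Gaussian. By (13), each sum in (16) has variance at most $4\sum_ll^{-2}<7$. For $L=\min\{2^i,K\}$ with $i\ge1$, its mean is at most $2i$. It therefore exceeds $12i$ with probability at most $7/(100i^2)$. A union bound and monotonicity show that (16) fails with probability less than $1/8$.

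For (17), note that $B=\binom k{\lfloor j/2\rfloor}\ge(2k/j)^{j/3}$. Hence
$$\frac{(900k)^j}{j!}\le\Big(\frac{900ek}j\Big)^j\le\Big(\frac{2k}j\Big)^{12j}\le B^{36}.$$
By (15), the failure probability for one pair $(k,j)$ is at most $B^{86-\lambda}\le k^{-170}$. The sum over all pairs is less than $1/8$.

Finally, (18) always holds for $l=1$. For $l\ge2$, (14) bounds each failure probability by $(2l)^{60}l^{3-\lambda/2}\le l^{-5}$. There are at most $l^2$ pairs $(k,j)$, and $\sum_{l\ge2}l^{-3}<1/4$. The total failure probability is less than 1. ∎

### B.3 The fixed point argument

Fix $g$ from Lemma B.2. Taking $j=1$ in (18) gives, for all $k,l\le K$,
$$\Big|\langle u_k,u_l\rangle-\frac{1\{k=l\}}k\Big|\le(2\max\{k,l\})^{-30}.\tag{19}$$
Consider the box
$$\mathcal B=\{z\in\mathbb R^K:|z_l+h_l(g)|\le2\text{ for all }l\},$$
and for $z\in\mathcal B$ put $v_L=\sum_{l\le L}z_lu_l$. From (16), we have $\sum_{l\le L}z_l^2/l\le32\,\ell(L)$. Since $\ell(l)\le l$, this implies $|z_l|\le6l$. By (19),
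$$\|v_L\|^2\le32\,\ell(L)+36\sum_{k,l\ge1}kl\,(2\max\{k,l\})^{-30}\le36\,\ell(L).\tag{20}$$

We claim that for every $z\in\mathcal B$ and $1\le k\le K$,
$$|h_k(g+v_K)-h_k(g)-z_k|\le1.\tag{21}$$
For the linear term in (10), inequality (19) gives
$$|\langle D_{k,1},v_K\rangle-z_k|\le\sum_{l\ge1}6kl\,(2\max\{k,l\})^{-30}<\tfrac13.$$

For the nonlinear terms, we split at $L=\min\{2^k,K\}$. By (20), $\|v_L\|\le9\sqrt k$. Thus (17) yields
$$\sum_{j=2}^k|\langle D_{k,j},v_L^{\otimes j}\rangle|\le\sum_{j\ge2}(9/30)^j<\tfrac13.$$
We add the remaining directions one at a time. If $2^k<l\le K$, then $k\le\ell(l)\le l$. By the symmetry of $D_{k,j}$, (18) and (20),
$$\begin{aligned}\sum_{j=2}^k\big|\langle D_{k,j},v_l^{\otimes j}-v_{l-1}^{\otimes j}\rangle\big|&\le\sum_{j=2}^kj\,|z_l|\,\|D_{k,j}u_l\|\,\big(6\sqrt{\ell(l)}\big)^{j-1}\\&\le6l\sqrt k\,(2l)^{-30}e^{6\sqrt{k\ell(l)}}\\&\le2(2l)^{-19},\end{aligned}$$
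where we used $e^{6\ell(l)}\le(2l)^9$. The sum over $l$ is less than $1/3$. This proves (21).

Given $y\in[-1,1]^K$, define the continuous map
$$\Psi(z)_k=z_k+y_k-h_k(g+v_K(z)).$$
By (21), $|\Psi(z)_k+h_k(g)|\le2$, so $\Psi$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $z$. The vector $g+v_K(z)$ then satisfies $h_k(g+v_K(z))=y_k$ for every $1\le k\le K$. ∎
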